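# The communication cost of distributed no-regret resource allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nodes of an edge network have private, time-varying costs and are tied together by flow conservation constraints. Kriouile, Tsilimantos and Giannakas obtained regret $O(\sqrt T)$ and cumulative constraint violation (fit) $O(T^{3/4})$ by sending real numbers over every link in each of $T$ slots. We determine how much communication is needed. For regret $O(\sqrt T)$ and fit $F=T^b$, with $1/2<b<1$, deterministic algorithms need $\Theta((T/F)^2\log T)$ bits per node. The upper bound holds on bounded-degree networks of any size, with adversarial convex costs and constraints. The lower bound, including its logarithm, holds for one device and one base station that may send messages of unlimited length. Both bounds extend to dynamic regret. With shared randomness and an oblivious environment, the answer on a fixed network drops to $T/F$, up to logarithmic factors. In particular, fit $O(T^{3/4})$ costs $\Theta(\sqrt T\log T)$ bits deterministically and $\tilde\Theta(T^{1/4})$ bits with randomization.

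**Index Terms.** Online convex optimization, edge computing, coupling constraints, communication complexity.

## I. Introduction

### A. Motivation

A device that offloads tasks knows its own processing cost, while the base station (BS) that receives them knows the cost of forwarding. Their decisions must agree, or tasks are lost. The messages that maintain this agreement compete with the tasks for energy and bandwidth.

Kriouile, Tsilimantos and Giannakas [1] model this problem as distributed Online Convex Optimization (OCO) [2]. Their stated design goal is to approach centralized performance while exchanging as little information as possible. Their algorithm, however, transmits on every link in every slot, and their silent baseline has linear fit. This leaves the following question:

> *What is the least communication with which a network can reach a given regret and a given fit?*

We show that optimal regret can be kept under any communication budget, and that the budget determines the fit. The key observation is that resolving a disagreement lowers the potential function of gradient descent. This decrease can pay for a smaller step size, which makes the next disagreement take longer to arise.

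### B. Related Work

Earlier work falls into three groups. The first studies *OCO with constraints*. The algorithm of [1] builds on the clipped primal-dual method of [3]. For one agent and adversarial constraints, regret $O(\sqrt T)$ is compatible with fit $O(\sqrt T\log T)$ [4], with improvements in fixed dimension [5], [6]. Distributed methods for coupled constraints include [7] and the recent [8], which reports $O(\sqrt T)$ for both metrics by sharing estimates of the entire joint action. Both communicate in every slot.

The second group *reduces communication*. Event-triggered methods express regret and fit through their triggering thresholds [9]. The randomized triggers of [10] give $O(T^{2/3})$ regret and long-term violation, but still use each channel in a constant fraction of slots. Compression [11] shortens messages without making them rarer. When all nodes must learn one common decision, $K$ scheduled communication rounds force regret $\Omega(T/\sqrt K)$ [12]; see [13], [14] for the experts problem. Those models have no fit to trade against communication. Closest to our algorithm is the dynamic averaging of Kamp et al. [15], which synchronizes when a model drifts from a reference point. With step size $T^{-1/2}$ and threshold $F/T$, their counting argument gives $T^{3/2}/F$ messages. This exceeds the optimum by a factor $F/(\sqrt T\log T)$. We know of no earlier matching bounds that relate regret, fit and communication.

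The third group supplies *techniques that we use*. Our links have a center variable, as in elastic averaging [16]. Our feasibility steps are of Polyak type [17], and weights that grow exponentially with violation appear in [4]. Our randomized algorithm uses the shrinking dartboard [18]. The block constructions in our lower bounds are related to those for learning with few switches [19], [20], [21], where a quadratic gap between adaptive and oblivious environments is also known. Those bounds do not apply directly here, because a silent node may keep changing its action.

### C. Contributions and Structure

**(C.1)** We give a deterministic first-order algorithm with regret $O(\sqrt T)$, fit $O(F)$ and $O((T/F)^2\log T)$ bits, all per node, for every $F\ge\sqrt{T\log T}$. It needs no Slater condition, and its constants do not depend on the size or diameter of the network.

**(C.2)** We prove a lower bound that matches up to a constant factor whenever $F=T^b$ with $1/2<b<1$. For benchmarks of path length $P-1$, both bounds are multiplied by $P$.

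**(C.3)** We show that shared randomness gives a quadratic saving, and no more, up to logarithmic factors.

Section II gives the model and Section III the deterministic algorithm. Section IV states the lower bounds and the randomized result, and Section V concludes. All proofs are in the appendices.

## II. Problem Setup

Vectors are bold, and logarithms are natural.

### A. Topology and Control Variables

There are $N$ nodes. In slot $t$, node $n$ chooses $\mathbf x_n^t$ in a box $\Omega_n$, which we rescale to a unit cube. The joint action is $\mathbf x^t\in\Omega=\prod_n\Omega_n$.

The constraints of a node may *read* scalar variables owned by other nodes. Such a variable, together with its owner and its reader, is a *link*, and these two nodes are neighbors. Each variable has at most one reader, and each node owns or reads at most $d$ variables in total. Hence there are at most $Nd/2$ links.

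The network of [1] has this form. Its links are the flows from devices to BSs, from BSs to servers, and between servers.

### B. Costs and Constraints

After acting, node $n$ observes its cost function $f_n^t$, which depends on $\mathbf x_n$. It also observes its constraint functions $g_{n,i}^t$, which depend on the variables that it owns or reads. We write

$$h_n^t=\sum_i[g_{n,i}^t]^+,\qquad f^t=\sum_nf_n^t,\qquad h^t=\sum_nh_n^t .$$

The coupling constraints may also vary with time.

### C. Exchange of Information

A node learns about the others only through messages. As in [1], it may send one message to each neighbor at the start of a slot, and the message can affect actions from the next slot on. It may also stay silent, at no cost. We write $\mathrm{Bits}(T)$ for the total length of all messages.

## III. OCO Formulation and Decentralized Algorithm

### A. OCO Preliminaries

**Definition 1 (Regret).** For an integer $P\ge1$, let $\mathcal U_P$ be the set of sequences $\mathbf u^1,\dots,\mathbf u^T\in\Omega$ such that $h^t(\mathbf u^t)=0$ for all $t$ and each coordinate has total variation at most $P-1$. Then

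$$\mathrm{Reg}_P(T)=\max_{\mathcal U_P}\sum_{t=1}^T\big(f^t(\mathbf x^t)-f^t(\mathbf u^t)\big).$$

Thus $\mathrm{Reg}_1$ is the static regret of [1]. If the per-slot optimal actions have path length at most $P-1$, then $\mathrm{Reg}_P$ is the dynamic regret of [1].

**Definition 2 (Fit).** As in [1], $\mathrm{Fit}(T)=\sum_{t=1}^Th^t(\mathbf x^t)$. Slack in one slot does not offset a violation in another.

### B. Decomposition Across the Agents

Node $n$ keeps a vector $\mathbf v_n^t$ consisting of its action and a private copy of each variable that it reads. We index the entries of all these vectors by $j$. A link $e$ corresponds to two entries, the owner's and the reader's. We call them its *ends* and write $j\in e$.

Both nodes of link $e$ store an *anchor* $z_e^t$ and a weight $\rho_e^t$. Node $n$ also stores a private weight $\mu_n^t$. We put $\rho_j^t=\rho_e^t$ if $j\in e$, and $\rho_j^t=0$ if $j$ is not an end. The step size of entry $j$ at node $n$ is $1/(\mu_n^t+\rho_j^t)$.

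### C. Distributed Algorithm

The inputs are $P$, a regret target $R$ and a fit target $F$. Set $\delta=F/T$ and $r=R/P$. An end $j\in e$ computes the integer

$$s_j^t=\operatorname{sign}(v_j^t-z_e^t)\left\lfloor\frac{|v_j^t-z_e^t|}{3\delta}\right\rfloor, \tag{1}$$

and $s_j^t=0$ for all other entries. Only nonzero values are sent. A sign bit followed by a unary code takes $|s_j^t|+1$ bits.

Let $\hat h_n^t=h_n^t(\mathbf v_n^t)$ and $\lambda_n^t=\mu_n^t\hat h_n^t/(2d)$. With subgradients taken at $\mathbf v_n^t$, and $\mathcal P$ denoting projection, the updates are

$$v_j^{t+1}=\mathcal P_{[0,1]}\left(v_j^t-\frac{\partial_jf_n^t+\lambda_n^t\,\partial_jh_n^t+\delta\rho_j^ts_j^t}{\mu_n^t+\rho_j^t}\right),\qquad z_e^{t+1}=z_e^t+\delta\sum_{j\in e}s_j^t, \tag{2}$$

$$\mu_n^{t+1}=\mu_n^t\left(1+\frac{(\hat h_n^t)^2}{8d^2P}\right),\qquad \rho_e^{t+1}=\rho_e^t\left(1+\frac{\delta^2}{4P}\sum_{j\in e}(s_j^t)^2\right). \tag{3}$$

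Both nodes of a link know both of its signals, so they always agree on $z_e^t$ and $\rho_e^t$.

**Algorithm 1** (at node $n$)

1. Set all entries and anchors to $0$, and set $\mu_n^1=\rho_e^1=r$.
2. For $t=1,\dots,T$:
   - Play the owned entries of $\mathbf v_n^t$.
   - Send each nonzero $s_j^t$ to the other end of its link.
   - Observe $f_n^t$, $h_n^t$ and the incoming signals, reading silence as $0$.
   - Apply (2) and (3).

**Remark 1.** For $P=1$, each message multiplies a weight by $1+\Omega(\delta^2)$. We will show that this growth costs no regret and that the average weight stays $O(T)$. A node therefore sends only $O(\delta^{-2}\log T)$ messages on average.

### D. Performance Guarantees

**Assumption 1.** The functions $f_n^t$ and $h_n^t$ are convex and 1-Lipschitz in the $\ell_1$ norm, and $\mathcal U_P$ is nonempty.

We use subgradients with entries in $[-1,1]$. For $P=1$, Assumption 1 is the setting of [1] after rescaling.

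**Theorem 1.** *Let Assumption 1 hold, let $\sqrt{PT}\le R\le T$ and $F>0$, and put $\Lambda=\log(7T/R)$. On every network, Algorithm 1 guarantees*

$$\mathrm{Reg}_P(T)\le6NdR,$$
$$\mathrm{Fit}(T)\le Nd\big(3F+10\sqrt{PT\Lambda}\big),$$
$$\mathrm{Bits}(T)\le9Nd\,P\,(T/F)^2\,\Lambda .$$

*Proof.* See Appendix A. ∎

The regret bound does not depend on $F$. For $P=1$, $R=\sqrt T$ and fixed $d$, the following hold per node:

- The static regret and fit bounds of [1] are reached with $O(\sqrt T\log T)$ bits.
- Fit $O(\sqrt{T\log T})$ is reached with $O(1)$ bits per slot on average.
- Any budget $\omega(\log T)$ gives sublinear fit.

## IV. Performance Limits

### A. Deterministic Algorithms

Consider the *two-node network*. A device offloads $x\in[0,1]$ and pays $c_t(1-x)$ to process the rest. A BS reserves forwarding capacity $y\in[0,1]$, pays $c_t'y$, and has the constraint $x-y\le0$. The prices $c_t,c_t'\in[0,1]$ are private.

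Our lower bounds count only messages from the BS to the device, and these may have any length. They remain valid if the BS sees everything that the device sees and does.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\sqrt{PT}\le R\le F\le T/6144$. Suppose that a deterministic algorithm has $\mathrm{Reg}_P(T)\le R$ and $\mathrm{Fit}(T)\le F$ on every instance of the two-node network. Then on some instance the BS sends at least*

$$c\,P\,(T/F)^2\log(2F/R)$$

*messages.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Fix $d\ge2$ and $1/2\le a<b<1$, and let $P\le T^{2a-1}$. For deterministic algorithms, the least worst-case communication per node that guarantees $\mathrm{Reg}_P(T)/N=O(T^a)$ and $\mathrm{Fit}(T)/N=O(T^b)$ is*

$$\Theta\big(P\,T^{2-2b}\log T\big),$$

*whether it is measured in bits or in messages.*

In this range, accepting a polynomially larger regret saves at most a constant factor of communication.

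### B. Randomized Algorithms

Now let $P=1$ and let the environment be oblivious, so that all functions are fixed in advance. The nodes may use shared randomness. The notation $\tilde O$ hides factors polynomial in $N$, $d$ and $\log T$.

**Theorem 3.** *Let $\sqrt T\le F\le T/32$.*

*(i) On every connected network, under Assumption 1, some randomized algorithm has expected static regret $\tilde O(\sqrt T)$, expected fit $\tilde O(F)$, and sends $\tilde O(T/F)$ bits in expectation.*

*(ii) Suppose that an algorithm has expected static regret and expected fit at most $F$ on every instance of the two-node network. Then on some instance the BS sends at least $T/(512F)$ messages in expectation.*

*Proof.* See Appendices C and D. ∎

### C. Unlimited Messages

At optimal regret, Theorem 1 stops at fit $\sqrt{T\log T}$. An adaptation of the delay argument of [22] shows that no amount of communication between neighbors can improve this by more than $O(\sqrt{\log T})$ uniformly over networks.

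**Proposition 1.** *Let $\sqrt T\le R\le T/48$. There is a relay chain with $d=2$ on which every algorithm that guarantees $\mathbb E\,\mathrm{Reg}_1(T)\le NR$ and $\mathbb E\,\mathrm{Fit}(T)\le NF$ has $RF\ge T/4608$.*

*Proof.* See Appendix D. ∎

Table I collects the results for static regret of order $\sqrt T$.

**Table I.** Communication per node. In the last column, the network is fixed and regret and fit are up to logarithmic factors.

| Fit | Algorithm of [1] | Optimal, deterministic | Optimal, randomized |
|---|---|---|---|
| $T^{3/4}$ | $\Theta(T)$ real numbers | $\Theta(\sqrt T\log T)$ bits | $\tilde\Theta(T^{1/4})$ bits |
| $T^b$, $\frac12<b<1$ | no guarantee for $b<\frac34$ | $\Theta(T^{2-2b}\log T)$ bits | $\tilde\Theta(T^{1-b})$ bits |
| $\tilde O(\sqrt T)$ | no guarantee | $\tilde\Theta(T)$ bits | $\tilde\Theta(\sqrt T)$ bits |

## V. Conclusions

At optimal regret, an average violation of $\varepsilon=T^{b-1}$ per slot, with $1/2<b<1$, costs $\Theta(\varepsilon^{-2}\log T)$ bits per node deterministically and $\tilde\Theta(\varepsilon^{-1})$ bits with shared randomness. The deterministic optimum is attained by a local gradient method.

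Three questions remain open. The logarithms in Theorems 1 and 2 can differ when $F/R$ is subpolynomial in $T$. Algorithm 1 takes $P$ as an input, whereas the weaker dynamic regret bound of [1] does not need it. Finally, our randomized algorithm coordinates the whole network, and we do not know whether its rate is attainable with constants independent of $N$.

## Appendix A. Proof of Theorem 1

By (1), $\delta s_j^t=\theta_j(v_j^t-z_e^t)$ for some $\theta_j\in[0,1/3]$. Hence $z_e^{t+1}$ is a convex combination of $z_e^t$ and the two ends, and all anchors stay in $[0,1]$.

For $\mathbf u\in\Omega$, let $u_j$ and $u_e$ be the coordinates of $\mathbf u$ that entry $j$ and link $e$ represent. Define

$$\Psi^t(\mathbf u)=\frac12\sum_n\sum_{j\text{ at }n}(\mu_n^t+\rho_j^t)(v_j^t-u_j)^2+\frac12\sum_e\rho_e^t(z_e^t-u_e)^2,$$

$$W^t=d\sum_n\mu_n^t+3\sum_e\rho_e^t .$$

The weights in $\Psi^t$ are nondecreasing in $t$. They sum to at most $W^t$, and their increments sum to at most $W^{t+1}-W^t$.

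**Lemma 1.** *If $h^t(\mathbf u)=0$, then*

$$f^t(\mathbf x^t)-f^t(\mathbf u)\le\Psi^t(\mathbf u)-\Psi^{t+1}(\mathbf u)+\frac{Nd}{r}-\Big(2P-\frac12\Big)(W^{t+1}-W^t).$$

*Proof.* We omit the superscript $t$ and first apply (2) with the weights frozen. Let $p_j$ be the numerator in (2). Projection is nonexpansive, so the term of entry $j$ increases by at most

$$-p_j(v_j-u_j)+\frac{p_j^2}{2(\mu_n+\rho_j)}.$$

By Cauchy–Schwarz,

$$\frac{p_j^2}{2(\mu_n+\rho_j)}\le\frac{(\partial_jf_n+\lambda_n\partial_jh_n)^2}{2\mu_n}+\frac{\rho_j\delta^2s_j^2}{2}\le\frac{1+\lambda_n^2}{\mu_n}+\frac{\rho_j\delta^2s_j^2}{2}.$$

The term of anchor $e$ increases by at most $\rho_e\sum_{j\in e}\big(\delta s_j(z_e-u_e)+\delta^2s_j^2\big)$. We now collect these contributions.

*Terms that contain a signal of link $e$.* Since $u_j=u_e$ for $j\in e$, the benchmark cancels. Using $s_j(v_j-z_e)\ge3\delta s_j^2$, these terms sum to

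$$\rho_e\sum_{j\in e}\Big(-\delta s_j(v_j-z_e)+\frac32\delta^2s_j^2\Big)\le-\frac32\rho_e\delta^2\sum_{j\in e}s_j^2=-6P(\rho_e^{t+1}-\rho_e).$$

*Remaining terms of node $n$.* By convexity and $h_n(\mathbf u)=0$, these sum to at most

$$f_n(\mathbf u_n)-f_n(\mathbf x_n)-\lambda_n\hat h_n+\frac{d(1+\lambda_n^2)}{\mu_n}\le f_n(\mathbf u_n)-f_n(\mathbf x_n)+\frac dr-\frac{\mu_n\hat h_n^2}{4d}.$$

By (3), $\mu_n\hat h_n^2/(4d)=2Pd(\mu_n^{t+1}-\mu_n)$.

With frozen weights, the potential therefore increases by at most

$$f^t(\mathbf u)-f^t(\mathbf x^t)+Nd/r-2P(W^{t+1}-W^t).$$

All distances are at most 1, so updating the weights adds at most $(W^{t+1}-W^t)/2$. ∎

### A. Regret

Take a sequence in $\mathcal U_P$. For $v,u,u'\in[0,1]$ we have $\frac12|(v-u)^2-(v-u')^2|\le|u-u'|$. Bounding each weight by its final value gives

$$\sum_{t=2}^T\big(\Psi^t(\mathbf u^t)-\Psi^t(\mathbf u^{t-1})\big)\le(P-1)W^{T+1}.$$

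Also $\Psi^1\le W^1/2$, $W^1\le\frac52Ndr$ and $T/r\le R$. Summing Lemma 1 yields

$$\sum_{t=1}^T\big(f^t(\mathbf x^t)-f^t(\mathbf u^t)\big)+\Big(P+\frac12\Big)W^{T+1}\le2PW^1+\frac{NdT}{r}\le6NdR. \tag{4}$$

This proves the regret bound.

### B. Communication

The sum in (4) is at least $-NdT$. Hence $W^{T+1}\le7NdT/P=7Ndr\,T/R$.

The average of the ratios $\mu_n^{T+1}/r$ is thus at most $7T/R$. Pad the list of ratios $\rho_e^{T+1}/r$ with ones to length $Nd$. Its average is at most $\frac73T/R+1\le7T/R$. Jensen's inequality gives

$$\sum_n\log\frac{\mu_n^{T+1}}r\le N\Lambda,\qquad\sum_e\log\frac{\rho_e^{T+1}}r\le Nd\Lambda .$$

We have $\hat h_n^t\le d$, because $h_n^t$ has a zero, and $\delta|s_j^t|\le1/3$. So every factor in (3) has the form $1+y$ with $0\le y\le1/8$, where $\log(1+y)\ge8y/9$. It follows that

$$\sum_{t,n}(\hat h_n^t)^2\le9Nd^2P\Lambda,\qquad\sum_{t,j}(s_j^t)^2\le\frac{9NdP\Lambda}{2\delta^2}. \tag{5}$$

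A nonzero signal $s$ takes $|s|+1\le2s^2$ bits, which proves the communication bound.

### C. Fit

The value $h_n^t(\mathbf x^t)$ exceeds $\hat h_n^t$ by at most the total error in the copies held by $n$. Each end is within $3\delta(1+|s_j^t|)$ of its anchor. By Cauchy–Schwarz and (5),

$$\mathrm{Fit}(T)\le\sum_{t,n}\hat h_n^t+3\delta NdT+3\delta\sum_{t,j}|s_j^t|\le3NdF+\Big(3+\frac9{\sqrt2}\Big)Nd\sqrt{PT\Lambda}.$$

Since $3+9/\sqrt2<10$, the proof is complete. ∎

## Appendix B. Proof of Theorem 2

We use the prices $c_t=\gamma_t$ and $c_t'=\gamma_t(1+\sigma_t)$, with a scale $\gamma_t\in[0,1/2]$ and a sign $\sigma_t\in\{-1,1\}$. Only the BS observes the sign. We take $\operatorname{sign}(0)=1$.

Write $p_t=x^t-\frac12$ and $h_t=[x^t-y^t]^+$. Since $y^t\ge x^t-h_t$, the regret in slot $t$ against the feasible action $x=y=\frac12+q$, where $|q|\le\frac12$, is at least

$$\gamma_t\sigma_t(p_t-q)-2\gamma_th_t. \tag{6}$$

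### A. One Round

A *block* consists of $m$ consecutive slots.

**Lemma 2.** *Fix a scale, an integer $m\ge1$ and an even integer $B\ge4$. After any history, one can choose the signs for a round of at most $B^2/2$ blocks so that the sums $L=\frac1m\sum\sigma_tp_t$ and $S=\frac1m\sum\sigma_t$ over the round satisfy:*

*(a) $L+|S|/2\ge-B/16$;*

*(b) $L-|S|/2\ge-B$;*

*(c) $L+|S|/2\ge B/32$ if the BS sends at most $B^2/4$ messages during the round.*

*Proof.* Let $L$ and $S$ denote the running sums, and put $Q=L+S^2/(2B)$. Consider a block that starts with value $S$. For each $\xi\in\{\pm1/(2B)\}$, consider the rule

$$\sigma_t=\operatorname{sign}(p_t+S/B+\xi).$$

This is well defined, because $p_t$ is determined by earlier slots. Put $X=\frac1m\sum\sigma_t$ and $C=\frac1m\sum|p_t+S/B+\xi|$, with sums over the block. Then $Q$ changes by

$$C-\xi X+\frac{X^2}{2B}\ \ge\ C-\frac1{8B}. \tag{7}$$

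If one of the two rules makes the BS send a message during the block, use that rule. Otherwise the device has the same observations under both rules and plays the same actions. The two values of $C$ then sum to at least $1/B$, and we use a rule with $C\ge1/(2B)$.

End the round after the first block at whose end $|S|\ge B/2$, or after $B^2/2$ blocks, whichever comes first. At that point $|S|\le B/2+1\le3B/4$, and $Q\ge-B/16$ by (7). Moreover,

$$L+\frac{|S|}2=Q+\frac{|S|(B-|S|)}{2B}. \tag{8}$$

The last term is nonnegative, which gives (a). Subtracting $|S|$ gives (b).

For (c), suppose first that $|S|\ge B/2$. The last term of (8) is then at least $B/8-1/(2B)\ge3B/32$, which suffices. Otherwise the round has $B^2/2$ blocks, and at least $B^2/4$ of them are silent. Then (7) gives $Q\ge B/8-B/16$. ∎

### B. Growing Scales

Set

$$J=1+\left\lfloor\frac{\log(F/R)}{\log514}\right\rfloor,\qquad B=2\left\lfloor\frac T{3072F}\right\rfloor,\qquad m=\left\lceil\frac{1536F}{JPB}\right\rceil .$$

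Then $J\cdot257^{J-1}\le514^{J-1}\le F/R$. Also $B\ge4$ and $T/(3072F)\le B\le T/(1536F)$. Since $PT\le R^2$, the number inside the ceiling is at least $(F/R)^2/J\ge1$. Therefore

$$1536F/J\le mBP\le3072F/J. \tag{9}$$

Build an instance with $J$ phases. Phase $k$ consists of $P$ rounds from Lemma 2 at scale $\gamma^{(k)}=257^{k-J}/2$. This takes at most $JPmB^2/2\le1536FB\le T$ slots. All later prices are zero.

Suppose that the BS sends at most $JPB^2/72$ messages on this instance. Let $K_k$ and $F_k$ be the number of messages and the fit in phase $k$. Put $\bar F_k=\sum_{i\le k}257^{i-k}F_i$, so that $\sum_k\bar F_k\le2F$.

Fewer than $J/3$ phases have $\bar F_k>6F/J$, and fewer than $J/3$ have $K_k>PB^2/24$. Fix a phase $k$ with neither property. At least $5P/6$ of its rounds satisfy the condition in (c).

Now form a second instance by setting all prices after phase $k$ to zero. The algorithm behaves identically up to the end of that phase. In each round of phase $k$, let the benchmark use $q=-\operatorname{sign}(S)/2$, where $S$ is the final sum of that round. Extend the benchmark constantly before and after the phase. It changes at most $P-1$ times, so it belongs to $\mathcal U_P$.

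Sum (6), using (a) and (c) in phase $k$ and (b) in the earlier phases. This gives

$$\mathrm{Reg}_P(T)\ge\gamma^{(k)}mBP\Big(\frac56\cdot\frac1{32}-\frac16\cdot\frac1{16}\Big)-mBP\sum_{i<k}\gamma^{(i)}-2\gamma^{(k)}\bar F_k .$$

We have $\sum_{i<k}\gamma^{(i)}\le\gamma^{(k)}/256$, and $2\bar F_k\le mBP/128$ by (9). Hence

$$\mathrm{Reg}_P(T)\ge\gamma^{(k)}mBP\Big(\frac1{64}-\frac1{256}-\frac1{128}\Big)\ge\frac{6\gamma^{(1)}F}{J}=\frac{3F}{J\cdot257^{J-1}}\ge3R,$$

a contradiction. So the BS sends more than $JPB^2/72$ messages on the first instance. The theorem follows from $B\ge T/(3072F)$ and $J\ge\log(2F/R)/\log1028$. ∎

## Appendix C. Proof of Theorem 3(i)

Let $\mathbf u$ be the best fixed feasible action. Set

$$G=Nd,\quad\varepsilon=\frac FT,\quad\alpha=\frac1{\varepsilon\sqrt T},\quad A=G\log(GT)+2,\quad\beta=\frac\varepsilon{2A},\quad\eta_0=\frac\varepsilon{2G}.$$

Note that $\alpha\le1$ and $1/\varepsilon\le\sqrt T\le F$.

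The nodes will mix a common random anchor with a small multiple of their selfish actions. The anchor is redrawn only when it violates constraints or falls behind the selfish actions. The gain from mixing pays for lowering its learning rate at each redraw.

### A. The Algorithm

Node $n$ runs projected gradient descent on its own costs with step $\alpha$, ignoring all constraints. Call the iterates $\mathbf w_n^t$. By [2], their regret on any interval $I$ against any point of $\Omega_n$ is at most $d/(2\alpha)+\alpha d|I|/2$. Define

$$X_n^t(\mathbf x)=\sum_{i=1}^t\Big(f_n^i(\mathbf x_n)-f_n^i(\mathbf w_n^i)+\frac{\alpha d}2\Big),\qquad H_n^t(\mathbf x)=\max_{0\le i\le t}X_n^i(\mathbf x).$$

These functions are convex and do not depend on any random choice. Let $X^t$ and $H^t$ be their sums over $n$, and let $\ell^t=H^t-H^{t-1}$. The interval regret bound and Assumption 1 give

$$0\le H^t-X^t\le\frac G{2\alpha},\qquad0\le\ell^t\le2G. \tag{10}$$

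Node $n$ can evaluate

$$\phi_n(\eta,t,\mathbf x)=\eta H_n^t(\mathbf x)+\sum_{i\le t}h_n^i(\mathbf x),$$

which is convex in $\mathbf x$ and nondecreasing in $t$. Let $\phi=\sum_n\phi_n$ and $Z(\eta,t)=\int_\Omega e^{-\phi}\,d\mathbf x$. Let $\pi(\eta,t)$ be the distribution with density $e^{-\phi}/Z$.

All nodes hold an anchor $\mathbf z\in\Omega$, initially uniform, and a rate $\eta$, initially $\eta_0$. In every slot they play

$$\mathbf x^t=(1-\varepsilon)\mathbf z+\varepsilon\mathbf w^t .$$

They run *tests* at the ends of certain slots, starting with slot 1. Consider a test at time $t$, and let $t'$ be the time of the previous test, with $t'=0$ for the first. Each node independently raises an alarm with probability

$$1-\exp\big(\phi_n(\eta,t',\mathbf z)-\phi_n(\eta,t,\mathbf z)\big).$$

- If no node does, nothing is sent and the next test is at time $t+1$.
- Otherwise the test *fails*, and slots $t+1,\dots,t+\tau$ form a *pause*. The nodes divide $\eta$ by $1+\beta$ and draw a fresh anchor from $\pi(\eta,t)$. They install it at the end of slot $t+\tau$ and run the next test immediately.

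We first assume exact draws. Subsection C implements a pause with $\tau=\tilde O(1)$ slots and $\tilde O(1)$ bits.

### B. Regret, Fit and Number of Pauses

Condition on which of the earlier tests failed. By induction, the anchor at a test has law $\pi(\eta,t')$. Indeed, passing a test multiplies its density by $e^{\phi(\eta,t',\mathbf z)-\phi(\eta,t,\mathbf z)}$, and failing replaces it by a fresh draw. The conditional failure probability is therefore $q=1-Z(\eta,t)/Z(\eta,t')$. With $\Phi(\eta,t)=-\eta^{-1}\log Z(\eta,t)$, we obtain

$$q/\eta\le\Phi(\eta,t)-\Phi(\eta,t'). \tag{11}$$

We use three properties of $\Phi$.

- $\Phi(\eta,0)=0$.
- Lowering $\eta$ does not decrease $\Phi$. This follows from Hölder's inequality, since $e^{-\Phi}$ is the $L^\eta$ quasi-norm of $e^{-H^t}$ under the measure $e^{-\sum_{i\le t}h^i}d\mathbf x$, whose mass is at most 1.
- $\Phi(\eta,t)\le H^T(\mathbf u)+A/\eta$ for $\eta\le1$. To see this, integrate over a cube in $\Omega$ of side $1/(GT)$ that contains $\mathbf u$. Its volume is at least $(GT)^{-G}$, and on it $H^t\le H^T(\mathbf u)+1$ and $\sum_ih^i\le1$.

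Let $M$ be the number of failed tests, and let $Y$ be the sum of $q/\eta$ over all tests. Summing (11) gives

$$Y\le H^T(\mathbf u)+A(1+\beta)^M/\eta_0.$$

On the other hand, $\mathbb EY$ is the expected sum of $1/\eta$ over the failed tests. This is a geometric sum, so $\mathbb E(1+\beta)^M=1+\beta\eta_0\,\mathbb EY$. Since $A\beta=\varepsilon/2$, we conclude that

$$(1-\varepsilon/2)\,\mathbb EY\le H^T(\mathbf u)+2GA/\varepsilon. \tag{12}$$

As $H^T\le2GT$, this gives $\mathbb E(1+\beta)^M\le T+2$. By Jensen's inequality,

$$\mathbb EM\le4A\log(T+2)/\varepsilon=\tilde O(T/F). \tag{13}$$

Write $\mathbf z^t$ for the anchor played in slot $t$, and $\sum'$ for a sum over slots outside pauses. Each such slot ends with a test for which $q$ is the conditional mean of $1-e^{-\eta\ell^t(\mathbf z^t)-h^t(\mathbf z^t)}$. Since $\eta\ell^t\le\varepsilon$ and $h^t\le G$, this expression is at least $(1-\varepsilon/2)\eta\ell^t(\mathbf z^t)$, and also at least $h^t(\mathbf z^t)/(1+G)$. Using (12) and $1-\varepsilon\le(1-\varepsilon/2)^2$, we get

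$$(1-\varepsilon)\,\mathbb E{\sum}'\ell^t(\mathbf z^t)\le H^T(\mathbf u)+\frac{2GA}\varepsilon,\qquad\mathbb E{\sum}'h^t(\mathbf z^t)\le(1+G)\,\mathbb EM. \tag{14}$$

*Fit.* We have $h^t(\mathbf x^t)\le h^t(\mathbf z^t)+\varepsilon G$, and at most $\tau M$ slots lie in pauses. Hence

$$\mathbb E\,\mathrm{Fit}(T)\le GF+(1+G+G\tau)\,\mathbb EM=\tilde O(F).$$

*Regret.* Put $\Delta^t=X^t-X^{t-1}$. By convexity,

$$f^t(\mathbf x^t)-f^t(\mathbf u)\le(1-\varepsilon)\Delta^t(\mathbf z^t)-\Delta^t(\mathbf u)+\varepsilon\alpha G/2 .$$

The horizon splits into at most $M+1$ intervals with a constant anchor. On each of them, (10) gives $\sum\Delta^t(\mathbf z^t)\le\sum\ell^t(\mathbf z^t)+G/(2\alpha)$. It also gives $X^T(\mathbf u)\ge H^T(\mathbf u)-G/(2\alpha)$. With (14), the terms $H^T(\mathbf u)$ cancel, and

$$\mathbb E\,\mathrm{Reg}_1(T)\le\frac{2GA}\varepsilon+2G\tau\,\mathbb EM+\frac{G(\mathbb EM+2)}{2\alpha}+\frac{\varepsilon\alpha GT}2 .$$

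By (13) and $1/\alpha=\varepsilon\sqrt T$, each term is $\tilde O(\sqrt T)$.

### C. Implementing a Pause

A node that raises an alarm floods its time stamp. Nodes that have not yet heard it may raise later alarms. Each node forwards a stamp only if it is earlier than all those it has seen for this pause. Within $N$ slots, everyone knows the earliest stamp $t$ and discards the others. This costs $\tilde O(1)$ bits. It does not affect the actions, because the old anchor is played throughout the pause.

For the draw we use the following result on log-concave sampling [23], [24].

> *Let a convex body $\mathcal C\subset\mathbb R^k$ be given by a membership oracle, together with a ball of radius $1/2$ inside it and a ball of radius $\varrho\ge2$ containing it. A randomized algorithm with $\mathrm{poly}(k,\log\varrho,\log(1/\zeta))$ queries returns a point whose law is within total variation $\zeta$ of the density proportional to $e^{-y_k}$ on $\mathcal C$.*

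Fix a spanning tree, and let its root draw a private $\xi$ uniformly from $[0,1]$. Since $0\le\phi\le2GT$, the convex body

$$\mathcal C=\{(\mathbf x,\theta):\mathbf x\in\Omega,\ \phi(\eta,t,\mathbf x)+\xi\le\theta\le4GT\}$$

contains the unit cube $\Omega\times[4GT-1,4GT]$. Under the density proportional to $e^{-\theta}$ on $\mathcal C$, the law of $\mathbf x$ is within total variation $e^{-T}$ of $\pi(\eta,t)$.

All nodes run the sampler with the same shared coins and $\zeta=T^{-3}$. It makes at most $\nu=\tilde O(1)$ queries. To answer a query $(\mathbf x,\theta)$, each node rounds $\phi_n(\eta,t,\mathbf x)$ to a multiple of $\kappa=2^{-\nu-1}/(NT^3)$. The values are summed up the tree, and the root broadcasts the one-bit answer. All nodes thus obtain the same output, which they project onto $\Omega$ if necessary.

Given the shared coins, fewer than $2^\nu$ distinct queries can arise over all sequences of answers. An answer can be wrong only if $|\theta-\phi(\eta,t,\mathbf x)-\xi|\le N\kappa$. By a union bound over these queries, all answers are correct with probability at least $1-T^{-3}$.

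Each number sent has $O(\nu+\log(GT))$ bits. A pause therefore takes $\tau=N+2N\nu$ slots and $\tilde O(1)$ bits. There are at most $T$ pauses, so the implementation can be coupled with the exact process except with probability $O(T^{-2})$. On the exceptional event, regret, fit and communication are all $\tilde O(T)$. Together with (13), this completes the proof. ∎

## Appendix D. Proofs of Theorem 3(ii) and Proposition 1

Both proofs use the prices of Appendix B at scale $1/2$. For an integer $m\le T$, give each of $\lfloor T/m\rfloor$ blocks an independent uniform sign, and set the remaining prices to zero. Sums over $t$ range over these blocks. Khintchine's inequality gives

$$\mathbb E\Big|\sum_t\sigma_t\Big|\ge m\sqrt{\lfloor T/m\rfloor/2}\ge\frac{\sqrt{mT}}2. \tag{15}$$

### A. Theorem 3(ii)

Summing (6) with the best constant $q$ gives

$$\mathrm{Reg}_1(T)+\mathrm{Fit}(T)\ge\frac12\sum_t\sigma_tp_t+\frac14\Big|\sum_t\sigma_t\Big| .$$

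Fix a block, and condition on all coins of the algorithm and all earlier signs. If neither sign makes the BS send a message during the block, the device acts identically under both. The block's contribution to $\frac12\sum\sigma_tp_t$ then has mean zero. Otherwise the contribution is at least $-m/4$, and the expected number of messages in the block is at least $1/2$.

Let $K$ be the number of messages sent by the BS. With (15), we obtain

$$2F\ge\sqrt{mT}/8-m\,\mathbb EK/2 .$$

Take $m=\lceil1024F^2/T\rceil\le T$. Then $\mathbb EK\ge4F/m\ge T/(512F)$, and some fixed sequence of signs attains this bound. ∎

### B. Proposition 1

Take $m=\lceil2304R^2/T\rceil\le T$ and a chain of $N=3m$ nodes. Node $i$ controls $x_i\in[0,1]$, and for $i\ge2$ it has the constraint $x_{i-1}-x_i\le0$. The first $m$ nodes have the device's cost, the last $m$ have the BS's cost, and the others have zero cost.

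Apply (6) to each pair $(i,i+2m)$ with $i\le m$, using a common constant $q$. Since $[x_i^t-x_{i+2m}^t]^+\le h^t(\mathbf x^t)$,

$$\mathrm{Reg}_1(T)+m\,\mathrm{Fit}(T)\ge\frac12\sum_{i\le m}\sum_t\sigma_t\Big(x_i^t-\frac12\Big)+\frac m4\Big|\sum_t\sigma_t\Big| .$$

The first $m$ nodes are more than $m$ hops from every node that observes the signs. Their actions in a block are therefore independent of its sign, and the double sum has mean zero. By (15), $R+mF\ge\sqrt{mT}/24\ge2R$. Hence $F\ge R/m\ge T/(4608R)$. ∎
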